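\documentclass[a4paper]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\title{Shortest Temporal Exploration at the Optimal Lifetime}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Mathematics of computing~Graph theory}
\keywords{Graph Exploration, Temporal Graph, Extremal Combinatorics}

\newcommand{\E}{\mathbb{E}}
\newcommand{\jto}{\rightsquigarrow}

\begin{document}
\maketitle

\begin{abstract}
A constantly connected temporal graph is a sequence of connected graphs on the same $n$ vertices. An agent that knows the sequence, and crosses at most one edge per time step, has to visit every vertex. The lifetime that guarantees such an exploration was known to lie between about $n^2/4$ and $n^2/2$. Balev, Sanlaville and Toullalan asked how few edges the agent needs to traverse when the lifetime is quadratic.
We prove that every constantly connected temporal graph can be explored within $(1/4+o(1))n^2$ time steps by traversing only $O(n\log^4 n)$ edges.
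This determines the worst-case exploration time asymptotically. It also shows that a single journey meets the worst-case optimum of both criteria, up to lower-order terms for the arrival time and up to a polylogarithmic factor for the number of edges.
Finally, for a fixed number $q$ of agents and $\kappa$-connected snapshots, with $\kappa$ fixed, we show that the worst-case exploration time is $(1+o(1))n^2/(4q\kappa)$, with the same bound on the number of edges.
\end{abstract}

\section{Introduction}
A network whose links appear and disappear can be described by a \emph{temporal graph}: a sequence $\mathcal G=(G_1,\dots,G_L)$ of undirected graphs, the \emph{snapshots}, on a common set of $n$ vertices. The integer $L$ is the \emph{lifetime}. An agent travels along a \emph{journey}, that is, it waits or crosses one edge of the current snapshot at each time step. A journey may be judged by its arrival time or by its number of edges, and these criteria can disagree \cite{bui_xuan}.

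Michail and Spirakis \cite{ms} introduced the problem of visiting all the vertices with one journey. As in most work on this problem, every snapshot is assumed to be connected. Following Balev, Sanlaville and Toullalan \cite{bst}, we write ETEXP for the problem of minimizing the arrival time of an exploration and STEXP for the problem of minimizing its number of edges.

For ETEXP, an agent that has visited $i$ vertices can reach a new one within $i$ steps, so a lifetime of $\binom n2$ always suffices. Erlebach, Hoffmann and Kammer \cite{ehk} gave a sequence of stars that requires about $n^2/4$ steps. Later work has concentrated on restricted classes. If $D$ is the average over the vertices of their largest degree in a snapshot, Bastide et al.\ \cite{bastide} obtained $O(n^{3/2}\sqrt{D\log n})$ steps. Meintrup \cite{meintrup} improved this to $O(nD\log^3(1+n/D))$, close to a lower bound of Carnevale \cite{carnevale}. In general $D$ can be linear in $n$, and to our knowledge the gap between $n^2/4$ and $n^2/2$ has remained open.

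For STEXP, Balev et al.\ \cite{bst} showed that $O(n^{1.5})$ edges suffice with a lifetime of order $n^{3.5}$. They conjectured that $O(n)$ edges suffice with a quadratic lifetime, and asked at least for a bound $o(n^2)$. When the union of the snapshots is a cycle, they found the worst-case number of edges for every lifetime, starting from the value $2n-3$ at which an exploration is first guaranteed \cite{ring}. This suggests two questions for arbitrary temporal graphs: at which lifetime is an exploration first guaranteed, and how many edges are needed near that lifetime? Table~\ref{tab:results} compares the known answers with ours.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Class} & \textbf{Time steps} & \textbf{Edges} & \textbf{Reference}\\ \hline
Cycle & $2n-3$ & $2n-3$ & \cite{ring,bst}\\ \hline
Cycle & $2n-2$ & $\lfloor 3(n-1)/2\rfloor$ & \cite{bst}\\ \hline
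Snapshots of diameter $k$ & $O(kn^2)$ & $O(kn)$ & \cite{bst}\\ \hline
Snapshots of bounded degree & $O(n\log^3n)$ & $O(n\log^3 n)$ & \cite{meintrup}\\ \hline\hline
General & $\binom n2$ & $\binom n2$ & greedy\\ \hline
General & $O(n^{3.5})$ & $O(n^{1.5})$ & \cite{bst}\\ \hline
General & $(1/4+o(1))n^2$ & $O(n\log^4n)$ & Corollary~\ref{cor:main}\\ \hline
General, lower bounds & $\lfloor (n+1)^2/4\rfloor-1$ & $n-1$ & \cite{ehk}, Lemma~\ref{lem:lower}\\ \hline
\end{tabular}
\caption{Bounds for temporal exploration. In each row but the last, one journey achieves both bounds.}
\label{tab:results}
\end{table}

\noindent\textbf{Our contributions}

\medskip\noindent
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:general} proves that every temporal graph has an exploration that takes $(1/4+o(1))n^2$ time steps and traverses $O(n\log^4 n)$ edges. It also proves that the smallest lifetime that guarantees an exploration is $n^2/4+O(n^{2-1/13})$. The sequence of stars of \cite{ehk} is therefore asymptotically the hardest temporal graph. The conjecture of \cite{bst} holds up to a polylogarithmic factor at the asymptotically smallest possible lifetime; we do not settle it as stated. Section~\ref{sec:restricted} gives the corresponding sharp result for $\kappa$-connected snapshots and several agents.

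The greedy bound is wasteful because it allows every visited vertex to be used later to delay the agent. Our agent prevents this by visiting the vertices at a uniform rate, so that the unvisited vertices remain a representative sample of the graph. The central step is to show that the uniform rate $4/n^2$ per vertex is achievable. By linear programming duality, this is a statement about collecting prices placed on the vertices. We prove it by a counting argument in which the constant comes from the inequality $sp\le (s+p)^2/4$.

Three ingredients come from earlier work. Lemma~\ref{lem:relay} is the recording argument of Bastide et al.\ \cite{bastide}. Lemma~\ref{lem:cycle} uses the distance labels of \cite{bst} and plays the role of their bound on journey-free sets; see also \cite{imt} on turning short paths into short journeys. Removing vertices in small random rounds is in the spirit of R\"odl's semi-random method \cite{rodl}.

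\section{Preliminaries}
\label{sec:prelim}
\begin{definition}[Temporal graph]
A temporal graph with vertex set $V$ and lifetime $L$ is a sequence $(G_1,\dots,G_L)$ of connected undirected graphs on $V$. We put $n=|V|$. The \emph{instant} $t$ is the moment between the time steps $t$ and $t+1$. The interval $(s,t]$ consists of the steps $s+1,\dots,t$.
\end{definition}

\begin{definition}[Journey]
A journey in $(s,t]$ is a sequence of vertices $v_s,\dots,v_t$ such that, for each $i\in(s,t]$, either $v_i=v_{i-1}$ or $v_{i-1}v_i$ is an edge of $G_i$. Its number of edges is the number of steps of the second kind. An \emph{exploration} is a journey in $(0,L]$ that starts at a prescribed vertex and visits all of $V$.
\end{definition}

We write ``$u\jto v$ in $(s,t]$'' if there is a journey from $u$ to $v$ in this interval, and $u\jto_r v$ if there is one with at most $r$ edges. The cases $u=v$ and $s=t$ are allowed. Logarithms are in base $2$.

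\begin{lemma}[Reachability \cite{ms}]
\label{lem:reach}
For all $u,v\in V$, we have $u\jto v$ in every interval of $n-1$ steps.
\end{lemma}

\begin{lemma}[Azuma's inequality, see \cite{as}]
\label{lem:azuma}
If $X_1,\dots,X_N$ are martingale differences with $|X_i|\le c$, then $\Pr(|\sum_i X_i|>z)\le 2\exp(-z^2/(2Nc^2))$ for every $z>0$.
\end{lemma}

\section{Exploration in the general case}
\label{sec:general}
The main theorem follows from a series of lemmas, which are proved in the appendix. The first one is the lower bound given by the construction of \cite{ehk}.

\begin{lemma}
\label{lem:lower}
For every $n\ge2$, there are a temporal graph and a starting vertex for which every exploration takes at least $\lfloor (n+1)^2/4\rfloor-1$ time steps.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Visiting the vertices at a uniform rate}
Let $n$ be larger than a suitable absolute constant, and let $n^{-1/13}\le\varepsilon\le1/100$. Put
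\[
\delta=\varepsilon^2,\qquad R=\lceil 8\varepsilon^{-3}\rceil,\qquad \ell=\lceil 32R\varepsilon^{-5}\rceil .
\]
Let $T$ be the least multiple of $\ell$ that is at least $n/\varepsilon$, and put
\[
\theta=4(1-13\varepsilon)\frac Tn,\qquad \bar\theta=\frac{\theta}{1+4\varepsilon}.
\]
Since $\ell=O(\varepsilon^{-8})$ and $n$ is large, we have
\begin{equation}
\label{eq:par}
R+\ell\le\delta n,\qquad 16R\le\varepsilon^3n,\qquad T\le 2n/\varepsilon,\qquad 1/\varepsilon\le\bar\theta\le\theta\le 8/\varepsilon\le\delta R .
\end{equation}
A \emph{block} is an interval of $T$ steps. It is divided into \emph{slots} of $\ell$ steps.

In a sequence of stars, a leaf can exchange agents with the current centre. The next lemma gives a substitute for this centre in any temporal graph.

\begin{lemma}
\label{lem:relay}
Let $(t_0,t_1]$ be a slot and let $x\in V$. One can choose a vertex $z_t(x)$ for every $t\in(t_0,t_1]$ such that
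\[
x\jto_\ell z_t(x)\text{ in }(t_0,t],\qquad z_t(x)\jto_\ell x\text{ in }(t-1,t_1],
\]
and no vertex is chosen more than twice.
\end{lemma}
\begin{proof}See Appendix~\ref{app:relay}.\end{proof}

We fix these choices and call $z_t(x)$ the \emph{relay} of $x$ at step $t$. We can now say in which sense the unvisited vertices must be representative.

\begin{definition}[Balanced set]
A \emph{relay set} of a block is a set $\{z_t(x):t\in I\}$, where $x\in V$ and $I$ is a union of consecutive slots of the block. A set $W\subseteq V$ is \emph{$\varphi$-balanced} for the block if
\[
|W|\le\varphi n+2\delta n\qquad\text{and}\qquad |W\cap Z|\ge\varphi|Z|-\delta n\quad\text{for every relay set }Z .
\]
\end{definition}

\begin{definition}[Marked journey]
Given a block and a set $W$, a \emph{marked journey} is a journey in the block together with a set of instants, its \emph{marks}, such that:
\begin{itemize}
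\item at each mark the agent is on a vertex of $W$;
\item any $R$ or fewer consecutive marks are on distinct vertices;
\item each of the portions into which the marks divide the journey has at most $2\ell$ edges.
\end{itemize}
Given prices $(y_x)_{x\in W}$, the \emph{price} $y(J)$ of a marked journey $J$ is the sum of the prices at its marks.
\end{definition}

For a given $W$, put $\nu(v)=1+\delta$ if $v\in W$ and $\nu(v)=\delta$ otherwise. The following lemma is the core of the paper. In its statement, $\alpha(u)$ is a sum that an agent receives for starting at $u$.

\begin{lemma}
\label{lem:price}
Let $\varepsilon\le\varphi\le1$ and let $W$ be $\varphi$-balanced for a block. Let $\alpha:V\to\mathbb R$ and $y:W\to[0,1]$. Then for each $v\in V$ there is a marked journey $J_v$, from some vertex $u_v$ to $v$, that marks only vertices of positive price, such that
\[
\sum_{v\in V}\nu(v)\bigl(\alpha(u_v)+y(J_v)-\alpha(v)\bigr)\ \ge\ \theta\sum_{x\in W}y_x-\varepsilon^3n .
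\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Here is the idea when $W=V$. Each vertex $x$ has a value, roughly the largest sum with which an agent can arrive at $x$. For a level $\lambda$, say that $x$ is waiting if its value is below $\lambda$ but would reach $\lambda$ after adding $y_x$. At most of the steps during which $x$ waits, its relay jumps above $\lambda$ without ever having waited. If $s$ vertices wait and $p$ vertices jump, then $s+p\le n$, and the total waiting time at this level is at most about $sp\le n^2/4$. On the other hand, $x$ is always waiting at a set of levels of measure $y_x$. So the values must rise by about $4\sum_x y_x/n^2$ per step.

Duality turns Lemma~\ref{lem:price} into a short random journey that treats the vertices of $W$ almost equally.

\begin{lemma}
\label{lem:block}
Let $\varepsilon\le\varphi\le1$, let $W$ be $\varphi$-balanced for a block, and put $\pi=\bar\theta/(\varphi n)$. There are a random journey in the block and a random set $M\subseteq W$ of vertices visited by it such that:
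\begin{enumerate}
\item its first vertex and its last vertex both have a law $\mu$ that depends on $W$ and $\varphi$ but not on the block;
\item it has at most $2\ell(R+1)$ edges, and $|M|\le R$;
\item $\Pr(x\in M)\le\pi$ for every $x\in W$, and $\E|M|\ge\pi|W|-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

\subsection{Joining the journeys with few edges}
Joining independent journeys by Lemma~\ref{lem:reach} could cost $n-1$ edges per block. Starting each journey where the previous one ended would cost nothing, but the agent might then visit the same few vertices again and again. We use random moves of intermediate lengths, given by the next two lemmas.

\begin{lemma}
\label{lem:cycle}
Let $I$ be an interval of $8n$ steps and let $X$ be a set of $k\ge2$ vertices. Draw an arc from $u$ to $v$, for distinct $u,v\in X$, when $u\jto_{8n/k}v$ in $I$. The resulting digraph contains a directed cycle.
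\end{lemma}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

\begin{lemma}
\label{lem:mix}
Let $I$ be an interval of $8n$ steps, $\mu$ a probability distribution on $V$, $k\ge2$ an integer and $c>0$. There is a function $f:V\times V\to\mathbb R_{\ge0}$, supported on the pairs with $u\jto_{8n/k}v$ in $I$, such that
\[
f(u,v)\le c\,\mu(u)\mu(v),\qquad \sum_w f(u,w)=\sum_w f(w,u)\le\mu(u)
\]
for all $u,v\in V$, and $\sum_{u,v}f(u,v)\ge1-2k/c$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mix}.\end{proof}

The blocks are joined along a binary tree. Longer moves are used to join longer journeys, so they are needed less often.

\begin{lemma}
\label{lem:chain}
Let $B$ be a power of two. Consider $B$ successive intervals, possibly empty, separated by gaps of $8n$ steps. Suppose that the $j$-th interval has a random journey whose first and last vertices both have law $\mu$, together with a random set $M_j$ of vertices visited by it. Suppose that $|M_j|\le g$ and $\Pr(x\in M_j)\le\pi$ for all $j$ and $x$, where $0<B\pi\le\xi^2/4$ and $0<\xi<1$.
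Then these journeys can be coupled and joined into one journey, with at most $4n\log B$ additional edges, so that
\[
\E\Bigl|\bigcup_j M_j\Bigr|\ \ge\ \sum_j\E|M_j|-\xi gB\log B .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

A first consequence will be used for the last few vertices, for which a constant factor in the time does not matter.

\begin{lemma}
\label{lem:rest}
From any vertex, and in any interval of $16nm$ steps, any set of $m$ vertices can be visited by a journey with $O(n\log^4n)$ edges.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rest}.\end{proof}

\subsection{The exploration}
\begin{theorem}
\label{thm:main}
Let $n$ be sufficiently large and let $n^{-1/13}\le\varepsilon\le1/100$. Every temporal graph with $n$ vertices and lifetime $L\ge(1/4+40\varepsilon)n^2$ has, from every starting vertex, an exploration with $O(\varepsilon^{-11}n\log^3n+n\log^4n)$ edges.
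\end{theorem}
\begin{proof}
Put $\xi=\delta/(R\log n)$, and let $B$ be the largest power of two that is at most $\varepsilon^2\xi^2n/32$. This last quantity is $\Theta(\varepsilon^{12}n/\log^2n)$, so $B$ exists. Put
\[
\sigma=B\bar\theta/n,\qquad \varphi_i=1-i\sigma ,
\]
and let $N$ be the first index with $\varphi_N<\varepsilon$. By \eqref{eq:par} we have $\sigma\le\varepsilon\xi^2/4$. Hence $\varphi_N\ge0$, which means that $NB\le n/\bar\theta$. For $i<N$, the number $\rho_i=\sigma/\varphi_i$ satisfies $\rho_i\le\xi^2/4$ and $\varphi_{i+1}=(1-\rho_i)\varphi_i$.

The exploration begins with $N$ \emph{rounds}, numbered from $0$. Each round consists of $n$ steps followed by $B$ blocks separated by gaps of $8n$ steps. All blocks and all relay sets are thus fixed in advance.

Let $W_0=V$. Suppose that, at the beginning of round $i$, the set $W_i$ is $\varphi_i$-balanced for all blocks. Apply Lemma~\ref{lem:block} to each block of the round, with $\pi=\rho_i/B$. Join the resulting journeys by Lemma~\ref{lem:chain}, with $g=R$. The first $n$ steps of the round bring the agent to the start of this journey. We obtain a random set $A_i\subseteq W_i$ of visited vertices such that, conditionally on the previous rounds,
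\begin{equation}
\label{eq:round}
|A_i|\le RB,\qquad \Pr(x\in A_i)\le\rho_i\ \text{ for all }x,\qquad \E|A_i|\ge\rho_i|W_i|-2\delta B .
\end{equation}
We put $W_{i+1}=W_i\setminus A_i$. If some $W_i$ is not $\varphi_i$-balanced for all blocks, we take $A_j=\emptyset$ for all $j\ge i$.

We first show that, with positive probability, this never happens. Let $Z$ be a relay set or $V$. Define
\[
D_i=|W_i\cap Z|-\varphi_i|Z|,\qquad X_i=|A_i\cap Z|-\E\bigl[\,|A_i\cap Z|\ \big|\ \text{previous rounds}\bigr].
\]
Then $D_0=0$ and $|X_i|\le RB$. As long as the sets are balanced, \eqref{eq:round} gives
\[
D_{i+1}\ge(1-\rho_i)D_i-X_i,\qquad\text{and for $Z=V$ also}\qquad D_{i+1}\le(1-\rho_i)D_i-X_i+2\delta B .
\]
Let $Q_j=\sum_{i<j}X_i\prod_{i<i'<j}(1-\rho_{i'})$. If $W_0,\dots,W_{j-1}$ are balanced, then $D_j\ge-Q_j$. For $Z=V$ we also get $D_j\le-Q_j+2\delta BN\le-Q_j+\delta n$.

The coefficients of the $X_i$ in $Q_j$ are deterministic and lie in $[0,1]$. Moreover,
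\[
N(RB)^2\le R^2Bn\le R^2\xi^2n^2=\delta^2n^2/\log^2n .
\]
Lemma~\ref{lem:azuma} gives $\Pr(|Q_j|>\delta n)\le2\exp(-\frac12\log^2n)$. There are only polynomially many pairs $(Z,j)$, so there is an outcome in which $|Q_j|\le\delta n$ for all of them. In this outcome, by induction, $W_j$ is $\varphi_j$-balanced for every $j\le N$. In particular $|W_N|\le(\varepsilon+2\delta)n\le2\varepsilon n$. Every vertex outside $W_N$ has been visited, and the agent finishes by applying Lemma~\ref{lem:rest} to $W_N$.

We now count the time steps. A round lasts at most $B(T+8n)\le(1+8\varepsilon)BT$ steps. The total is therefore at most
\[
(1+8\varepsilon)\frac{nT}{\bar\theta}+32\varepsilon n^2
=\frac{(1+8\varepsilon)(1+4\varepsilon)}{1-13\varepsilon}\cdot\frac{n^2}4+32\varepsilon n^2
\le\Bigl(\frac14+40\varepsilon\Bigr)n^2 .
\]

Finally we count the edges. There are $NB\le\varepsilon n$ blocks, and each contributes at most $2\ell(R+1)=O(\varepsilon^{-11})$ edges. There are $N\le\varepsilon n/B=O(\varepsilon^{-11}\log^2n)$ rounds, and each contributes at most $n+4n\log n$ further edges. Lemma~\ref{lem:rest} adds $O(n\log^4n)$ edges.
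\end{proof}

Taking $\varepsilon=(\log n)^{-1/11}$ gives the first statement below. Taking $\varepsilon=n^{-1/13}$ and using Lemma~\ref{lem:lower} gives the second.

\begin{corollary}
\label{cor:main}
Every temporal graph can be explored from every vertex within $(1/4+o(1))n^2$ time steps by traversing $O(n\log^4n)$ edges. The smallest lifetime that guarantees an exploration of every temporal graph on $n$ vertices is $n^2/4+O(n^{2-1/13})$.
\end{corollary}

\section{Exploration with more connectivity or more agents}
\label{sec:restricted}
The method remains sharp for the class of temporal graphs whose snapshots are $\kappa$-vertex-connected. It also allows the work to be shared by $q$ agents, each vertex having to be visited by at least one of them.

\begin{theorem}
Let $q,\kappa\ge1$ be fixed. If every snapshot is $\kappa$-connected, then $q$ agents with arbitrary starting vertices can explore the temporal graph within $(1+o(1))n^2/(4q\kappa)$ time steps, traversing $O(n\log^4n)$ edges in total. Some such temporal graphs require $(1-o(1))n^2/(4q\kappa)$ time steps.
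\end{theorem}
\begin{proof}
For the lower bound, take $p=\lfloor n/(2\kappa)\rfloor$ disjoint groups of $\kappa$ vertices, and call the other vertices leaves. At step $t$, the vertices of group number $t\bmod p$ are adjacent to all vertices, and there are no other edges. As in Appendix~\ref{app:lower}, an agent needs at least $p$ steps to go from one leaf to another. Some agent must visit at least $n/(2q)$ leaves.

For the upper bound, take $\varepsilon=(\log n)^{-1/11}$. Multiply $\theta$ and $\bar\theta$ by $\kappa$, take $R=\lceil8\kappa\varepsilon^{-3}\rceil$, and replace $32$ by $32\kappa$ in the definition of $B$. The other parameters are defined from these as before. For large $n$, the inequalities \eqref{eq:par} then hold with $R+\kappa\ell$ in place of $R+\ell$ and $8\kappa/\varepsilon$ in place of $8/\varepsilon$.

In Appendix~\ref{app:relay}, either $C_t$ has at least $\kappa$ neighbours outside $C_t$, or every vertex is in $C_t$ or adjacent to it. In the first case we choose $\kappa$ of these neighbours. In the second case every vertex has the two required journeys, and we choose $\kappa$ vertices used at no other step of the slot. This gives $\kappa$ distinct relays per step, each vertex still being chosen at most twice per slot. Relay sets now include all of them.

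In Appendix~\ref{app:price}, we count pairs (step, relay) instead of steps. The left-hand sides of \eqref{eq:one} and \eqref{eq:all} are multiplied by $\kappa$, and \eqref{eq:lost} is unchanged. Lemma~\ref{lem:price}, and hence Lemma~\ref{lem:block}, follow with the new value of $\theta$. The rounds in the proof of Theorem~\ref{thm:main} then have total duration $(1+o(1))n^2/(4\kappa)$.

The analysis of the sets $W_i$ does not depend on where the rounds are placed in time. We can therefore give at most $\lceil N/q\rceil$ rounds to each agent and let the agents work simultaneously. A single round takes $o(n^2)$ steps, and so does the visit of $W_N$ by one agent.
\end{proof}

\section{Conclusion}
The lifetime that guarantees an exploration of a constantly connected temporal graph is $(1/4+o(1))n^2$, and within such a lifetime $O(n\log^4n)$ edges are enough. In the worst case, asking for a nearly linear number of edges therefore costs asymptotically no time. Higher connectivity and additional agents divide the time by the expected factors.

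We have not tried to optimize the exponents, and our argument does not determine the exact order of the number of edges. Another question is the second-order term of the lifetime: is $n^2/4+n^{1+o(1)}$ always enough? It would also be interesting to know how many edges are needed at the exact smallest lifetime, since in the cycle the agent may then have to move at every step \cite{bst}.

\appendix
\section{Proofs of the lemmas}

\subsection{Lemma \ref{lem:lower}}
\label{app:lower}
\begin{proof}
Let $p=\lfloor n/2\rfloor$. Take vertices $c_0,\dots,c_{p-1}$, and call the other $\lceil n/2\rceil$ vertices leaves. Let $G_t$ be the spanning star with centre $c_{t\bmod p}$. The agent starts at $c_0$.

To enter a leaf, the agent must begin a step on the current centre. Suppose that it leaves a leaf at step $t$. Until it next begins a step on the current centre, each of its moves takes it to the current centre, and that vertex is not the centre again for $p$ steps. So it cannot enter a leaf before step $t+p$. Arrivals at leaves are thus at least $p+1$ steps apart. By the same argument, the first arrival is at step $p$ or later. The exploration takes at least $\lceil n/2\rceil(p+1)-1=\lfloor(n+1)^2/4\rfloor-1$ steps.
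\end{proof}

\subsection{Lemma \ref{lem:relay}}
\label{app:relay}
\begin{proof}
For $t\in(t_0,t_1]$, let $C_t$ be the set of vertices $v$ such that $x\jto v$ in $(t_0,t-1]$ and $v\jto x$ in $(t,t_1]$. This set contains $x$. Every vertex that is in $C_t$, or adjacent to $C_t$ in $G_t$, has the two required journeys. They have at most $\ell$ edges because they lie in one slot.

If $C_t\ne V$, let $z_t(x)$ be a vertex outside $C_t$ that is adjacent to $C_t$ in $G_t$. Then $t$ is either the earliest step of the slot at which this vertex can be reached from $x$, or the latest step at which one can leave it and still reach $x$. So a vertex is chosen at most twice in this way. At the remaining steps $C_t=V$, and we choose vertices that are used at no other step. This is possible because $\ell\le n$.
\end{proof}

\subsection{Lemma \ref{lem:price}}
\label{app:price}
\begin{proof}
Let the block be $(0,T]$. Put $W^+=\{x\in W:y_x>0\}$ and $Y=\sum_{x\in W} y_x$.

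\medskip\noindent\textbf{Values.}
For $t=0,\dots,T$, $x\in W^+$ and $v\in V$, define recursively
\begin{align*}
d_t(x,v)&=\max\{a_s(x)+y_x:\ 0\le s<t,\ x\jto_\ell v\text{ in }(s,t]\},\\
h_t(v)&=\max\{\alpha(v),\ \text{the $R$-th largest of the numbers }d_t(x,v),\ x\in W^+\},\\
a_t(v)&=\max\{h_s(u):\ 0\le s\le t,\ u\jto_\ell v\text{ in }(s,t]\}.
\end{align*}
A maximum or an $R$-th largest number that does not exist is $-\infty$. All three quantities are nondecreasing in $t$. We have $h_0=a_0=\alpha$ and $h_t\le a_t$.

We construct $J_v$ backwards from the vertex $v$ and the instant $T$. From a vertex $v'$ at an instant $t$, go back to a pair $(u,s)$ that attains the maximum in $a_t(v')$. If $h_s(u)=\alpha(u)$, stop, and let the agent wait at $u$ from instant $0$. Otherwise at least $R$ vertices $x\in W^+$ satisfy $d_s(x,u)\ge h_s(u)$. Choose one that is not among the $R-1$ most recently marked vertices. Go back to $x$ at an instant $s'<s$ that attains $d_s(x,u)$, mark this instant, and continue from there.

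The instants decrease, so the construction ends. It yields a marked journey with $\alpha(u_v)+y(J_v)\ge a_T(v)$. Put
\[
\Gamma=\sum_{v\in V}(a_T(v)-\alpha(v)),\qquad \Gamma_W=\sum_{v\in W}(a_T(v)-\alpha(v)).
\]
It remains to prove that $\Gamma_W+\delta\Gamma\ge\theta Y-\varepsilon^3n$.

\medskip\noindent\textbf{Levels.}
For $\lambda\in\mathbb R$, define
\begin{align*}
S_\lambda&=\{x\in W:\ a_t(x)<\lambda\le a_t(x)+y_x\text{ for some }t\},\\
P_\lambda&=\{z\in W\setminus S_\lambda:\ \alpha(z)<\lambda\le a_T(z)\}.
\end{align*}
These are disjoint subsets of $W$, and $S_\lambda\subseteq W^+$. Every vertex $x$ of their union satisfies $\alpha(x)<\lambda\le a_T(x)+y_x$. Hence
\begin{equation}
\label{eq:levels}
|S_\lambda|\,|P_\lambda|\le\frac{|W|}4\bigl(|S_\lambda|+|P_\lambda|\bigr),\qquad
\int\bigl(|S_\lambda|+|P_\lambda|\bigr)\,d\lambda\le\Gamma_W+Y .
\end{equation}

Say that $x\in W$ \emph{waits} at level $\lambda$ during the slot $(t_0,t_1]$ if
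\[
a_{t_1}(x)<\lambda\le a_{t_0}(x)+y_x .
\]
This implies $x\in S_\lambda$. By monotonicity, the slots during which $x$ waits at level $\lambda$ are consecutive. Let $w_\lambda(x)$ be their total number of steps. In one slot, the levels at which $x$ waits have measure at least $y_x-(a_{t_1}(x)-a_{t_0}(x))$. Summing over the slots and over $x$ gives
\begin{equation}
\label{eq:wait}
\int\sum_{x}w_\lambda(x)\,d\lambda\ \ge\ TY-\ell\,\Gamma_W .
\end{equation}

\medskip\noindent\textbf{The waiting time of one vertex.}
Fix $x$ and $\lambda$ with $w_\lambda(x)>0$. Let $t$ be a step of a slot $(t_0,t_1]$ during which $x$ waits, and let $z=z_t(x)$. Since $z\jto_\ell x$ in $(t-1,t_1]$, we have
\[
h_{t-1}(z)\le a_{t_1}(x)<\lambda .
\]
Call the pair $(x,t)$ \emph{lost} at level $\lambda$ if also $h_t(z)<\lambda$. Let $e_\lambda(x)$ be the number of such steps $t$. At each of the other steps, $h(z)$ reaches $\lambda$ for the first time. The relays at those steps are therefore distinct, and they form a set $Z'$ of size $w_\lambda(x)-e_\lambda(x)$.

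The relays of $x$ over all its waiting slots form a relay set $Z\supseteq Z'$, with $|Z\setminus Z'|\le e_\lambda(x)$. Since $W$ is balanced,
\[
|Z'\cap W|\ \ge\ \varphi|Z|-\delta n-e_\lambda(x)\ \ge\ \varphi\,w_\lambda(x)-\delta n-2e_\lambda(x).
\]

Let $z\in Z'\cap W$, and let $t$ be its step that is not lost. We have $\alpha(z)\le h_{t-1}(z)<\lambda\le a_t(z)$, so $z\in S_\lambda\cup P_\lambda$. Suppose that $z\in S_\lambda$. An instant that witnesses this must precede $t$, and so $a_{t-1}(z)+y_z\ge\lambda$. It follows that $d_{t^*}(z,x)\ge\lambda$, where $t^*$ is the end of the last waiting slot of $x$. As $h_{t^*}(x)<\lambda$, fewer than $R$ vertices $z$ have this property. Thus $|Z'\cap W|\le|P_\lambda|+R$, and
\begin{equation}
\label{eq:one}
\varphi\,w_\lambda(x)\ \le\ |P_\lambda|+R+\delta n+2e_\lambda(x).
\end{equation}

\medskip\noindent\textbf{Lost pairs.}
Fix a slot $(t_0,t_1]$ and a vertex $z$. Consider the pairs $(x,t)$ with $x\in W^+$, $t\in(t_0,t_1]$ and $z_t(x)=z$. Each $x$ occurs in at most two of them. If such a pair is lost at level $\lambda$, then
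\[
d_t(x,z)\ \ge\ a_{t_0}(x)+y_x\ \ge\ \lambda\ >\ h_t(z).
\]
We distinguish three ranges of levels.
\begin{itemize}
\item If $\lambda\le h_{t_0}(z)$, none of these pairs is lost.
\item Suppose that $h_{t_0}(z)<\lambda\le h_{t_1}(z)$, and let $t$ be the last step of a pair lost at level $\lambda$. Every $x$ in such a pair has $d_t(x,z)>h_t(z)$. There are fewer than $R$ such vertices, so at most $2R$ pairs are lost at this level.
\item If $x$ is in a pair lost at some level $\lambda>h_{t_1}(z)$, then $d_{t_1}(x,z)>h_{t_1}(z)$. Over all these levels together, there are fewer than $R$ such vertices $x$. Each of them waits during this slot at a set of levels of measure at most $y_x\le1$.
\end{itemize}
The integral over $\lambda$ of the number of these pairs that are lost is thus at most $2R(h_{t_1}(z)-h_{t_0}(z)+1)$. Summing over $z$ and over the $T/\ell$ slots gives
\begin{equation}
\label{eq:lost}
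\int\sum_x e_\lambda(x)\,d\lambda\ \le\ 2R\,(\Gamma+nT/\ell).
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Sum \eqref{eq:one} over $x\in S_\lambda$ and integrate over $\lambda$. Using \eqref{eq:levels}, \eqref{eq:wait} and \eqref{eq:lost}, we obtain
\begin{equation}
\label{eq:all}
\varphi\,(TY-\ell\,\Gamma_W)\ \le\ \Bigl(\frac{|W|}4+R+\delta n\Bigr)(\Gamma_W+Y)+4R\,\Gamma+\frac{4RnT}\ell .
\end{equation}
By \eqref{eq:par}, the bound on $|W|$ and $\varphi\ge\varepsilon$, we have
\[
\frac{|W|}4+R+\delta n+\ell\ \le\ \frac{\varphi n}4+3\delta n\ \le\ (1+12\varepsilon)\frac{\varphi n}4,
\qquad 4R\le\delta\,\frac{\varphi n}4 .
\]
Therefore $\varphi TY\le(1+12\varepsilon)\frac{\varphi n}4(\Gamma_W+\delta\Gamma+Y)+4RnT/\ell$, and
\[
\Gamma_W+\delta\Gamma\ \ge\ \Bigl(4(1-12\varepsilon)\frac Tn-1\Bigr)Y-\frac{16RT}{\varphi\ell}\ \ge\ \theta Y-\varepsilon^3n .
\]
The last inequality uses $n/\varepsilon\le T\le2n/\varepsilon$ and $\ell\ge32R\varepsilon^{-5}$.
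\end{proof}

\subsection{Lemma \ref{lem:block}}
\label{app:block}
\begin{proof}
There are finitely many marked journeys. Let $m_J(x)$ be the number of marks of $J$ on $x$. Consider the linear program that minimizes $\sum_{x\in W}r_x$ over variables $\omega_J\ge0$ and $r_x\ge0$, subject to
\[
\sum_{J\text{ starting at }v}\omega_J=\sum_{J\text{ ending at }v}\omega_J=\nu(v)\quad(v\in V),\qquad
\sum_J\omega_Jm_J(x)+r_x=\theta\quad(x\in W).
\]
It is feasible, since one can use journeys that only wait and have no marks. Its dual maximizes
\[
\theta\sum_{x\in W}y_x-\sum_{v\in V}\nu(v)(\beta(v)-\alpha(v))
\]
over real $\alpha,\beta,y$ such that $y_x\le1$ for all $x$, and $\alpha(u)+y(J)\le\beta(v)$ for every marked journey $J$ from $u$ to $v$.

Take a feasible dual solution and apply Lemma~\ref{lem:price} to $\alpha$ and the prices $\max(y_x,0)$. The journeys $J_v$ mark only vertices of positive price, so $y(J_v)$ is the same for both price vectors. Hence the dual objective is at most $\varepsilon^3n$. By duality, there is a primal solution with $\sum_xr_x\le\varepsilon^3n$.

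Next we cut the journeys. For each $J$ and each residue $i$ modulo $R$, take a copy of $J$ of weight $\omega_J/R$, and cut it at the marks whose rank is $i$ modulo $R$. A mark at which we cut is assigned to the earlier piece. Extend each piece to the whole block by waiting before and after it. Each piece has at most $R$ marks, on distinct vertices, and at most $2\ell(R+1)$ edges.

The pieces that mark $x\in W$ have total weight $\theta-r_x$. The cuts at $x$ add the same weight $(\theta-r_x)/R\le\delta$ to the pieces that start at $x$ and to those that end at $x$.

Define $\gamma$ by $|W|+\gamma n=(1+4\varepsilon)\varphi n$. Then $\gamma\ge4\varepsilon\varphi-2\delta\ge2\delta$. We can therefore add journeys that only wait, so that the starting weight and the ending weight of each vertex $v$ both become $1+\gamma$ if $v\in W$, and $\gamma$ otherwise.

Divide all weights by their total $(1+4\varepsilon)\varphi n$, draw a journey with these probabilities, and let $M$ be its set of marked vertices. Properties 1 and 2 hold. For $x\in W$,
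\[
\Pr(x\in M)=\frac{\theta-r_x}{(1+4\varepsilon)\varphi n}\le\pi .
\]
Summing the equality over $x$ gives $\E|M|\ge\pi|W|-\varepsilon^3/\varphi\ge\pi|W|-\delta$.
\end{proof}

\subsection{Lemma \ref{lem:cycle}}
\label{app:cycle}
\begin{proof}
Suppose that the digraph is acyclic. Number the vertices of $X$ as $x_1,\dots,x_k$ so that there is no arc from $x_i$ to $x_j$ when $i<j$. Let $r=\lfloor4n/k\rfloor$.

In each snapshot, a tour around a spanning tree gives a cyclic order of $X$ whose $k$ consecutive distances sum to less than $2n$. At least $k/2$ of these distances are at most $r$. Each vertex belongs to two consecutive pairs. So there are at least $k/4$ indices $i$ such that $x_i$ is within distance $r$ of some $x_j$ with $j>i$. By averaging, there is one index $i$ for which, in at least $2n$ snapshots of $I$, a path of at most $r$ edges joins $A=\{x_1,\dots,x_i\}$ to $X\setminus A$.

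At each instant, label a vertex $v$ by the least number of edges of a journey from $A$ to $v$ in the elapsed part of $I$, truncated at $2r$. Denote this label by $l(v)$. Labels never increase, and their initial sum is less than $2rn$. Since $2r\le 8n/k$ and no arc leaves $A$, the vertices of $X\setminus A$ keep the label $2r$.

Consider a step with a path $v_0,\dots,v_p$ from $A$ to $X\setminus A$, where $p\le r$. After this step, the label of $v_j$ is at most the old label of $v_{j-1}$ plus one. The sum of the labels therefore decreases by at least
\[
\sum_{j=1}^p\bigl(l(v_j)-l(v_{j-1})-1\bigr)=2r-p\ge r .
\]
This cannot happen $2n$ times, a contradiction.
\end{proof}

\subsection{Lemma \ref{lem:mix}}
\label{app:mix}
\begin{proof}
Among the functions that satisfy all the conditions except possibly the last one, choose $f$ with the largest sum. Let $U$ be the set of vertices $u$ with $\sum_vf(u,v)<\mu(u)$. It is enough to show that $\mu(U)\le2k/c$.

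Call a pair $(u,v)$ \emph{full} if $f(u,v)=c\mu(u)\mu(v)$. Let $u\in U$. The pair $(u,u)$ is full, since otherwise $f(u,u)$ could be increased. The vertices $v$ with $(u,v)$ full have total measure at most $1/c$, and the same holds for those with $(v,u)$ full.

Suppose that $\mu(U)>2k/c$. Repeatedly select a vertex of $U$ and delete all vertices that form a full pair with it, in either order. Each selection deletes the selected vertex and a total measure of at most $2/c$. We can therefore select $k$ distinct vertices of $U$, no two of which form a full pair. By Lemma~\ref{lem:cycle}, they contain a directed cycle of pairs with $u\jto_{8n/k}v$. Increasing $f$ slightly along this cycle preserves all the constraints, which contradicts the choice of $f$.
\end{proof}

\subsection{Lemma \ref{lem:chain}}
\label{app:chain}
\begin{proof}
We join groups of $b$ intervals in pairs, for $b=1,2,4,\dots,B/2$. Throughout, the journey of each group has its first and last vertices distributed as $\mu$, and each original journey keeps its law.

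Consider two adjacent groups of $b$ intervals. Let $M'$ and $M''$ be the unions of their sets $M_j$. Put $c=\xi/(b\pi)$ and $k=\lfloor\xi^2/(2b\pi)\rfloor$. Since $2b\pi\le\xi^2/4$, we have
\[
k\ge4,\qquad k\ge\xi^2/(4b\pi),\qquad 2k/c\le\xi .
\]
Apply Lemma~\ref{lem:mix} to the gap between the two groups.

Draw the journey of the first group, and let $u$ be its last vertex. For each $v$, with probability $f(u,v)/\mu(u)$, the agent goes to $v$ by a journey of at most $8n/k$ edges. We call this a \emph{regular} transition. With the remaining probability it stays at $u$. Overall, the transition fails to be regular with probability at most $\xi$. Since $f$ has equal row and column sums, the position after the gap has law $\mu$. Draw the journey of the second group conditionally on starting at this position. Its law is unchanged.

Conditionally on the first journey and on $M'$, the probability that the transition is regular and $x\in M''$ is
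\[
\sum_v\frac{f(u,v)}{\mu(u)}\Pr(x\in M''\mid\text{start at }v)\ \le\ c\,\Pr(x\in M'')\ \le\ cb\pi=\xi .
\]
As $|M'|\le gb$, it follows that $\E|M'\cap M''|\le2\xi gb$.

For each $b$ there are $B/(2b)$ joins. Together they lose at most $\xi gB$ vertices in expectation, and they add at most
\[
\frac B{2b}\cdot\frac{8n}k\ \le\ \frac{16B\pi n}{\xi^2}\ \le\ 4n
\]
edges. There are $\log B$ values of $b$.
\end{proof}

\subsection{Lemma \ref{lem:rest}}
\label{app:rest}
\begin{proof}
Put $\xi=1/(2\log n)$. Suppose that $m'\ge4/\xi^2$ vertices remain to be visited. Let $\mu$ be uniform on them, and let $B$ be the largest power of two that is at most $\xi^2m'/4$.

Apply Lemma~\ref{lem:chain} to $B$ empty intervals. In each of them the journey is a single vertex drawn from $\mu$, and $M_j$ consists of this vertex. Here $g=1$ and $\pi=1/m'$. The expected number of distinct remaining vertices that are visited is at least $B-\xi B\log B\ge B/2$. Choose an outcome that visits at least $B/2$ of them, and reach its start by Lemma~\ref{lem:reach}.

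This takes at most $8nB$ steps, hence at most $16n$ steps per new vertex, and $O(n\log n)$ edges. It removes at least a fraction $\xi^2/16$ of the remaining vertices. After $O(\log^3n)$ repetitions, fewer than $4/\xi^2=16\log^2n$ vertices remain. They are visited one at a time by Lemma~\ref{lem:reach}.
\end{proof}

\end{document}
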